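# Online Routing with Time Windows between Two Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the online routing problem with time windows of Harks, Heinz, Pfetsch, and Vredeveld when demands are splittable and share one source and one sink. Without time windows, the greedy algorithms Seq and Seq² are optimal on parallel arcs. We ask how much is lost through time windows alone.

First, we show that for concave price functions on series-parallel networks the competitive ratio of both algorithms is exactly $e/(e-1)$. The previous bounds were $2-\frac12\sqrt3$ and $4$.

Second, we consider polynomial price functions with nonnegative coefficients and degree at most $d$. On parallel arcs, the ratio of both algorithms lies between $\Omega(d/\ln d)^{d/2}$ and $O(d)^{d/2}$. Up to lower order terms in the exponent, this is the square root of their ratio for arbitrary terminals.

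Third, we show that for the same polynomials the best ratio of any online algorithm is $2^{\Theta(d)}$, so greedy routing is far from optimal. The upper bound holds in every network with one pair of terminals, and the lower bound holds on two parallel arcs.

## 1. Introduction

In the routing problem of Harks, Heinz, Pfetsch, and Vredeveld [7], requests for bandwidth arrive over time. Each request states how long it will last and must be routed at once, without later rerouting. The price of an arc grows with its load, and costs accumulate over time. An online algorithm is $R$-competitive if it never pays more than $R$ times the offline optimum.

An online algorithm faces two uncertainties in this model. It does not know *where* future requests will have to go, and it does not know *when* they will be alive. The first is well understood: even without time windows, it forces a ratio of $d^{\Theta(d)}$ for polynomial prices of degree $d$. This matches the general upper bound, so the effect of the second uncertainty is hidden.

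We isolate the second uncertainty by giving all requests the same terminals. This is the situation of a provider who buys transit to one destination from several carriers. On parallel arcs without time windows, greedy routing is optimal for all price functions [6]. An example in [7] shows that time windows can cost it a factor of $2-\frac12\sqrt3\approx1.13$, and the authors note that the effect of time windows is not well understood. We determine how large the loss can be, and how much of it is avoidable.

### 1.1. Related Work

The greedy algorithms Seq and Seq² are analyzed in [7]. For arbitrary terminals, their ratio is $(d+1)^{d+1}$ for polynomial prices and at most $4$ for concave prices. No deterministic algorithm has a ratio below $(0.265(d+1))^{d+1}$. This lower bound builds on Awerbuch et al. [1] and uses many pairs of terminals. To our knowledge, the general upper bounds were also the best known for parallel arcs with time windows.

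Later work treats more general resource allocation problems. Gupta, Krishnaswamy, and Pruhs [5] give a primal-dual analysis of splittable routing. Klimm, Schmand, and Tönnis [9], Nagarajan and Wang [14], and Li, Li, and Nagarajan [10] study unsplittable requests. The last paper obtains the tight ratio $(\alpha/\ln2)^\alpha$, up to lower order terms, for costs with maximum exponent $\alpha$. Time windows fit into such frameworks if pairs of an arc and a time are viewed as resources, but the resulting guarantees are again $d^{d+o(d)}$.

Im et al. [8] obtain a constant ratio for load balancing on related machines in the $\ell_p$-norm. Their jobs are permanent and all machines have the same exponent. With splittable demands and one common monomial degree, our problem on parallel arcs is trivial, since a fixed proportional split is optimal. Azar, Epstein, and Epstein [2] study temporary jobs, but measure the worst load over time. Busy-time scheduling on heterogeneous machines, see Liu and Tang [11], integrates costs over time, but charges for switched-on machines, and their online guarantee depends on the ratio of the job lengths.

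We borrow several tools. Lemma 4.2 is a known property of series-parallel networks, see Milchtaich [13]. The weight function in Lemma 4.4 is a multiple of the tradeoff function of Mehta et al. [12]. Our new algorithm uses the doubling technique [3], and its analysis uses the subadditivity of a root of the cost, as in [10].

### 1.2. Our results

All results concern splittable demands. Polynomials have nonnegative coefficients.

First, for concave prices on series-parallel networks, Seq and Seq² are $e/(e-1)$-competitive (Theorem 4.1). This is tight already for two parallel arcs with affine prices (Theorem 4.6).

Second, for polynomials of degree $d$ on parallel arcs, their ratio is $d^{d/2+o(d)}$ (Theorems 4.5 and 4.7). Time windows alone thus move greedy routing from optimal to superexponentially bad.

Third, we present an algorithm Probe that is $18(d+1)16^{d+1}$-competitive for these polynomials in every network with one pair of terminals (Theorem 5.1). Exponential growth in $d$ is necessary on two parallel arcs, even with randomization (Theorem 5.4).

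**Table 1.** Lower bounds (LB) and upper bounds (UB) for one pair of terminals.

| prices | network | algorithm | LB in [7] | UB in [7] | new LB | new UB |
|---|---|---|---|---|---|---|
| concave | series-parallel | Seq, Seq² | $2-\frac12\sqrt3$ | $4$ | $\frac{e}{e-1}$ | $\frac{e}{e-1}$ |
| degree $d$ | parallel arcs | Seq, Seq² | $2-\frac12\sqrt3$ | $(d+1)^{d+1}$ | $\Omega(\frac{d}{\ln d})^{d/2}$ | $O(d)^{d/2}$ |
| degree $d$ | parallel arcs or arbitrary | best online | – | $(d+1)^{d+1}$ | $\frac{3^{(d+1)/3}}{5(d+1)^{2/3}}$ | $18(d+1)16^{d+1}$ |

## 2. Problem Description

An instance consists of a directed network with arc set $A$, a source, a sink, and a continuous nondecreasing price function $p_a:\mathbb R_+\to\mathbb R_+$ for every arc. Paths and flows always lead from the source to the sink, and we assume that a path exists. We write
$$c_a(x)=\int_0^x p_a(z)\,dz,\qquad c(g)=\sum_{a\in A}c_a(g_a).$$

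Commodity $j$ has a demand $b_j>0$ and a window $I_j=[\tau_j,T_j)$ of length $\ell_j>0$, during which it is *alive*. Commodities are numbered in order of arrival, so $\tau_1\le\tau_2\le\cdots$. On arrival, the algorithm learns $b_j$ and $I_j$ and fixes a flow of value $b_j$. If $f(t)$ is the sum of the flows alive at time $t$, the total cost is $\int c(f(t))\,dt$. We denote the offline optimum by $\mathrm{Opt}$, and the cost of an algorithm by its name.

Commodities arrive in *rounds*, which are blocks of consecutive commodities with a common release time. As in [7, Remark 2.2], different rounds may have the same release time.

For $d\ge1$, let $\mathcal C_d$ be the class of polynomials with nonnegative coefficients and degree at most $d$. For $p_a\in\mathcal C_d$ and $\kappa\ge1$ we have
$$p_a(\kappa x)\le\kappa^d p_a(x),\qquad x\,p_a(x)\le(d+1)\,c_a(x).\tag{1}$$

### 2.1. The Static Problem

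Let $\Phi(D)$ be the minimum of $c(g)$ over all flows $g$ of value $D$. This function is convex and nondecreasing. If $D(t)$ is the total demand alive at time $t$, then
$$\mathrm{Stat}:=\int\Phi(D(t))\,dt\ \le\ \mathrm{Opt}.$$
Our upper bounds for one pair of terminals all hold against $\mathrm{Stat}$.

Let $h$ be an optimal flow of value $D>0$. Every path on which $h$ is positive is a cheapest path for the prices $p_a(h_a)$ [4]. Call its price $\lambda(D)$. Adding or removing $\eta$ units along such a path gives $\Phi(D\pm\eta)\le\Phi(D)\pm\eta\lambda(D)+o(\eta)$. By convexity, $\lambda=\Phi'$. Hence $\lambda$ is continuous and nondecreasing, where $\lambda(0)$ is the price of a cheapest path in the empty network.

### 2.2. Relative Time

For $t\in I_j$, let $\theta_j(t)=(t-\tau_j)/\ell_j$ be the elapsed fraction of the window. For $\theta\in[0,1)$, let $D_j(\theta)$ be the total demand of the commodities $i\le j$ that are alive at time $\tau_j+\theta\ell_j$. This function is nonincreasing and is known when $j$ arrives.

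**Lemma 2.1.** *Let $0<\varepsilon<1$ and $\beta>0$. Let $J$ be a nonempty set of commodities alive at time $t$, with $\varepsilon\beta<\theta_i(t)\le\beta$ for all $i\in J$. Then $\sum_{i\in J}b_i\le D_j(\varepsilon)$ for $j=\max J$.*

*Proof.* Let $i\in J$, and write $\theta_i=\theta_i(t)$. Since $\tau_i\le\tau_j$,
$$T_i-t=(t-\tau_i)(1/\theta_i-1)\ge(t-\tau_j)(1/\theta_i-1).$$
Thus $T_i-\tau_j\ge(t-\tau_j)/\theta_i=\ell_j\theta_j/\theta_i>\varepsilon\ell_j$. So $i$ is alive at time $\tau_j+\varepsilon\ell_j$. □

## 3. Online Algorithms

The algorithm Seq routes each round so that the total cost increases as little as possible. The algorithm Seq² does the same after making every commodity a round of its own. We prove upper bounds for Seq with arbitrary rounds, and lower bounds with one commodity per round. Each bound therefore applies to both algorithms.

On parallel arcs, the optimality condition for a round reads as follows.

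**Lemma 3.1** ([7, Lemma 3.2]). *Let $f(t)$ include the current round and all earlier rounds. The routing of the current round is a valid choice for Seq if and only if each of its commodities $j$ uses only arcs that minimize the window price $\int_{I_j}p_a(f_a(t))\,dt$.*

Our third algorithm, Probe, is defined for prices in $\mathcal C_d$. Put
$$\alpha=d+1,\qquad\varepsilon=2^{-\alpha-1}.$$
If the prices on some path vanish identically, Probe uses that path. Otherwise $\Phi$ is an increasing bijection of $\mathbb R_+$. For $k\in\mathbb Z$, define $S_k$ by $\Phi(S_k)=2^{\alpha k}$, and fix an optimal flow $g^k$ of value $S_k$.

> **Probe.** When commodity $j$ arrives, find the integer $k=k_j$ with $S_{k-1}<D_j(\varepsilon)\le S_k$. Route $j$ along $(b_j/S_k)\,g^k$.

Thus Probe ignores the arc loads. It only looks at the known demand at one point early in the window.

## 4. Competitive Analysis of the Greedy Algorithms

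### 4.1. Concave Price Functions

A network is *series-parallel* if it can be built from single arcs by series and parallel compositions.

**Theorem 4.1.** *On series-parallel networks with concave price functions, Seq and Seq² pay at most $\frac{e}{e-1}\,\mathrm{Stat}$.*

We first bound the cost of Seq by an expression that does not depend on its routing decisions. We then compare this expression with $\mathrm{Stat}$.

**Lemma 4.2.** *In a series-parallel network, $\lambda(D)=\max_g\min_P\sum_{a\in P}p_a(g_a)$, where $g$ ranges over flows of value $D$ and $P$ over paths. If all price functions are concave, so is $\lambda$.*

*Proof.* Let $g,h$ be flows with values $|g|\le|h|$ and $|h|>0$. We claim that some path has $h_a>0$ and $g_a\le h_a$ on all its arcs. This follows by induction on the network. In a series composition, concatenate the two paths. In a parallel composition, one of the two parts again satisfies the hypothesis.

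Take $h$ optimal of value $D>0$. For every $g$ of value $D$, the claim gives a path of price at most $\lambda(D)$ under $g$. Equality holds for $g=h$, and the case $D=0$ is trivial. For concave prices, the inner minimum is concave in $g$, and maximizing over flows of value $D$ preserves concavity. □

Let $B=\sum_j b_j$. We view the demand as a continuum of *particles* $\xi\in[0,B)$, listed commodity by commodity. Each particle inherits the data $I_\xi,T_\xi,\ell_\xi$ of its commodity. Let $x_\xi(t)$ be the measure of the particles $\xi'<\xi$ alive at time $t$, and let $\bar x_\xi$ be its average over $I_\xi$.

**Lemma 4.3.** *Under the assumptions of Theorem 4.1, $\mathrm{Seq}\le\int_0^B\ell_\xi\,\lambda(\bar x_\xi)\,d\xi$.*

*Proof.* Fix a round. Seq pays no more for it than the following routing does. Cut its commodities into consecutive pieces of size at most $\eta$, and route these in order.

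Consider a piece of size $\eta'$ with first particle $\xi$. Let $f(t)$ be the flow routed so far, and let $g$ be its average over $I_\xi$. Then $g$ is a flow of value $\bar x_\xi$. By Lemma 4.2, some path $P$ has price at most $\lambda(\bar x_\xi)$ under $g$. By Jensen's inequality, routing the piece on $P$ costs at most
$$\eta'\sum_{a\in P}\int_{I_\xi}p_a(f_a(t)+\eta)\,dt\le\eta'\ell_\xi\sum_{a\in P}p_a(g_a+\eta)\le\eta'\ell_\xi\big(\lambda(\bar x_\xi)+o(1)\big).$$
The error is uniform as $\eta\to0$, because all loads lie in $[0,B]$. Moreover, $\bar x_\xi$ is nondecreasing within the piece. Sum over the pieces, let $\eta\to0$, and sum over the rounds. □

**Lemma 4.4.** *For $\gamma>0$, let $H_\gamma(D)=\int_0^D\min(\gamma,z)\,dz$. Then*
$$\int_0^B\ell_\xi\min(\gamma,\bar x_\xi)\,d\xi\le\frac{e}{e-1}\int H_\gamma(D(t))\,dt.$$

*Proof.* By scaling the demands we may assume $\gamma=1$. Define
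$$\omega(u)=\max\Big\{0,\frac{e-e^u}{e-1}\Big\}\in[0,1]\qquad(u\ge0).$$
Let $r_\xi(t)$ be the measure of the particles $\xi'$ alive at $t$ for which $(T_{\xi'},\xi')$ is lexicographically larger than $(T_\xi,\xi)$.

None of these particles expires during $I_\xi$, so $r_\xi$ is nondecreasing on $I_\xi$. All particles $\xi'<\xi$ are released by the start of $I_\xi$, so $x_\xi$ is nonincreasing there. Hence $\omega(r_\xi(t))$ and $x_\xi(t)-1$ are both nonincreasing on $I_\xi$. By Chebyshev's integral inequality, the average of their product is at least the product of their averages, which is at least $\min(0,\bar x_\xi-1)$. Thus
$$\ell_\xi\min(1,\bar x_\xi)\le\int_{I_\xi}\Big[1+\omega(r_\xi(t))\,\big(x_\xi(t)-1\big)\Big]dt.$$

Integrate over $\xi$ and exchange the integrals. Fix $t$ and put $D=D(t)$. Both $\xi\mapsto x_\xi(t)$ and $\xi\mapsto r_\xi(t)$ carry Lebesgue measure on the alive particles to Lebesgue measure on $[0,D]$. Since $\omega$ is nonincreasing, the rearrangement inequality bounds the contribution of time $t$ by
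$$G(D)=D+\int_0^D\omega(u)\,(D-u-1)\,du.$$
Finally, $G(0)=0$ and
$$G'(D)=1-\omega(D)+\int_0^D\omega(u)\,du=\frac{e}{e-1}\min(1,D).$$
So $G=\frac{e}{e-1}H_1$. □

*Proof of Theorem 4.1.* The function $\lambda$ is continuous, nondecreasing, and concave. On $[0,B]$ it is therefore a uniform limit of functions $\lambda(0)+\sum_i\mu_i\min(\gamma_i,x)$ with $\mu_i\ge0$. For the constant term, use $\int_0^B\ell_\xi\,d\xi=\int D(t)\,dt$. For the other terms, use Lemma 4.4. Since $\Phi(D)=\int_0^D\lambda$, passing to the limit gives
$$\int_0^B\ell_\xi\,\lambda(\bar x_\xi)\,d\xi\le\frac{e}{e-1}\,\mathrm{Stat}.$$
Lemma 4.3 completes the proof. □

### 4.2. Polynomial Price Functions

For convex prices, a short peak in the load can dominate a window price. We show that a commodity can be much too expensive only because of such peaks, and then charge its cost to them.

**Theorem 4.5.** *On parallel arcs with price functions in $\mathcal C_d$, $d\ge3$, Seq and Seq² pay at most $2(d+1)\big(157\sqrt{d+1}\big)^d\,\mathrm{Stat}$.*

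*Proof.* Put $q=2^d$. Let $K=2^k$ be the least power of two with $K^2\ge6144(d+1)$. Then $k\ge8$ and $K<157\sqrt{d+1}$.

Let $f(t)$ be the final flow of Seq. Let $f_a^j(\theta)$ be the load of arc $a$ at time $\tau_j+\theta\ell_j$, counting only the rounds up to and including that of $j$. This function is nonincreasing in $\theta$. Put
$$D^j(\theta)=\sum_a f^j_a(\theta)\ge D_j(\theta),\qquad\pi_j=\min_a\int_0^1p_a(f_a^j(\theta))\,d\theta.$$
Convexity of $c_a$ and Lemma 3.1 give
$$\mathrm{Seq}\le\sum_j b_j\ell_j\pi_j.\tag{2}$$

Call $j$ *good* if $\pi_j\le K^d\int_0^1\lambda(D^j(\theta))\,d\theta$, and *bad* otherwise. By (1), $D\lambda(D)\le(d+1)\Phi(D)$. So the good commodities contribute at most
$$K^d\int D(t)\lambda(D(t))\,dt\le(d+1)K^d\,\mathrm{Stat}$$
to (2). It suffices to show that the bad ones contribute at most $\frac12\mathrm{Seq}$.

*Step 1: Capacities.* Consider integers $i$ for which $q^i$ is smaller than every constant price function in the network. Let $x_{a,i}$ be the largest $x$ with $p_a(x)\le q^i$, or $0$ if there is none. Put $U_i=\sum_a x_{a,i}$. Nonconstant price functions are strictly increasing, so (1) and Section 2.1 yield:

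- (a) $x_{a,i-1}\le x_{a,i}/2$;
- (b) if $\lambda(D)\le q^i$, then $D\le U_i$;
- (c) if $\kappa\ge1$ and $p_a(x)\ge\kappa^dq^i$, then $x\ge\kappa x_{a,i}$.

For bad $j$, define $i=i_j$ by $q^{i+1}\le\pi_j<q^{i+2}$. Every constant price is at least $\pi_j$, so $U_i$ is defined. By monotonicity,
$$\theta\,\lambda(D^j(\theta))\le\int_0^1\lambda(D^j(z))\,dz<q^{i+2-k}.$$
Put $\theta_0=q^{3-k}$. Applying (b) and (a) at $\theta=1/q$ and at $\theta=\theta_0$ gives
$$D^j(1/q)\le\frac{8U_i}{K},\qquad D^j(\theta_0)\le\frac{U_i}{2}.\tag{3}$$
In particular, $U_i>0$.

*Step 2: A bad commodity sees peaks.* Let $A_j$ be the set of arcs with $f_a^j(\theta_0)<x_{a,i}$. By (3), $\sum_{a\in A_j}x_{a,i}\ge U_i/2$. For $a\in A_j$ and $\theta\ge\theta_0$, we have $p_a(f_a^j(\theta))\le q^i\le\pi_j/2$. The definition of $\pi_j$ then forces
$$\int_0^{\theta_0}p_a(f_a^j(\theta))\,d\theta\ge\pi_j/2.$$

Say that $j$ *charges* the pair $(a,t)$ *in class* $\nu\in\{0,1,\dots\}$ if
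$$\theta_0q^{-\nu-1}<\theta_j(t)\le\theta_0q^{-\nu}\qquad\text{and}\qquad p_a(f_a(t))\ge\frac{\pi_j\,q^\nu}{2^{\nu+3}\theta_0}.$$
Uncharged times contribute at most $\sum_\nu\pi_j2^{-\nu-3}=\pi_j/4$ to the last integral. So for $a\in A_j$, the integral of $p_a(f_a(t))$ over the charged times is at least $\ell_j\pi_j/4$. Weighting arc $a$ by $x_{a,i}$, we obtain
$$\ell_j\pi_j\le8\sum_a\frac{x_{a,i_j}}{U_{i_j}}\int_{\{t\,:\,j\text{ charges }(a,t)\}}p_a(f_a(t))\,dt.\tag{4}$$

*Step 3: A peak is charged little.* Fix $(a,t)$ and $\nu$. Suppose that a bad commodity with $i_j=i$ charges $(a,t)$ in class $\nu$. Since $d\ge3$,
$$p_a(f_a(t))\ge q^i\,q^{\nu+k-2}\,2^{-\nu-3}\ge q^i\big(2^{\,k-3+2\nu/3}\big)^d.$$
By (c), this implies $x_{a,i}\le(8/K)\,2^{-2\nu/3}f_a(t)$.

By Lemma 2.1 with $\varepsilon=1/q$ and by (3), all such commodities with the same $i$ have total demand at most $8U_i/K$. By (a), the sum of $x_{a,i}$ over the values of $i$ that occur is at most twice its largest term. Hence
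$$\sum_{j\text{ charges }(a,t)}b_j\,\frac{x_{a,i_j}}{U_{i_j}}\le\frac{128}{K^2}\,f_a(t)\sum_{\nu\ge0}2^{-2\nu/3}\le\frac{384}{K^2}\,f_a(t).$$
Combining this with (4) and (1), we get
$$\sum_{j\text{ bad}}b_j\ell_j\pi_j\le\frac{3072}{K^2}\sum_a\int f_a(t)\,p_a(f_a(t))\,dt\le\frac{3072(d+1)}{K^2}\,\mathrm{Seq}\le\frac12\mathrm{Seq}.\qquad\square$$

The square root arises because Step 3 gains a factor of $K$ twice. The peak is higher than the capacity $x_{a,i}$ by a factor of order $K$, and the demand that charges it is smaller than $U_i$ by a factor of order $K$.

### 4.3. Lower Bounds on the Competitive Ratio

In the instances below, each round problem has a unique solution, which depends continuously on the release times. The bounds therefore persist if all release times must be distinct.

**Theorem 4.6.** *On two parallel arcs with prices $p_1(x)=x$ and $p_2(x)=1$, the competitive ratio of Seq and Seq² is at least $e/(e-1)$.*

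*Proof.* Let $k\ge2$ be an integer, $\delta=1/k$, and $n=k^2$. Commodity $j=0,\dots,n$ has the window $[0,T_j)$ with $T_j=(1-\delta)^{-j}$. The demands are $b_0=1$ and $b_j=\delta$ for $j\ge1$. Since $\delta T_j=T_j-T_{j-1}$, we have $\sum_{i\le j}b_iT_i=T_j$.

If commodities $0,\dots,j$ all use arc 1, then both arcs have window price $T_j$ for commodity $j$. By Lemma 3.1 and induction, Seq routes everything on arc 1. Commodity $j\ge1$ pays at least $\delta T_{j-1}$, so $\mathrm{Seq}\ge(1-\delta)(T_n-1)$.

Now route the last $k$ commodities on arc 1 and the others on arc 2. This gives
$$\frac{\mathrm{Opt}}{T_n}\le(1-\delta)^k+\sum_{i=0}^{k-1}\Big(i+\frac12\Big)\delta^2(1-\delta)^i.$$
As $k\to\infty$, the right-hand side tends to $e^{-1}+\int_0^1ue^{-u}\,du=1-e^{-1}$, and $T_n\to\infty$. □

**Theorem 4.7.** *There is a constant $c_0>0$ such that, for all $d\ge256$, the competitive ratio of Seq and Seq² on parallel arcs with price functions in $\mathcal C_d$ is at least $(c_0\,d/\ln d)^{d/2}$.*

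The construction alternates between two kinds of commodities. An odd commodity creates a short peak on the arcs of degree $d$. The next commodity is much longer and adds a little load to that peak, which raises all window prices. An arc of degree $d/2$ keeps its high price after the peak has expired, and so the next peak is higher.

*Proof.* We may assume that $d$ is even, since otherwise we use $d-1$ and adjust $c_0$. Put
$$K=\big\lfloor\sqrt{d/\ln d}\big\rfloor\ge6,\qquad N=K(K-5),\qquad n=2N,\qquad M_i=5+i/K.$$
Thus $5=M_0<\dots<M_N=K$.

*The instance.* Arc $a=1,\dots,n$ has the price function
$$p_a(x)=K^{-ad}\big(1+(x/u_a)^{d_a}\big),\qquad u_a=K^{-5a},$$
where $d_a=d$ for even $a$ and $d_a=d/2$ for odd $a$.

Commodity $m=1,\dots,n$ has length $\ell_m=K^{md}$. Set $\tau_1=0$, and for odd $m$ set $\tau_{m+1}=\tau_m$ and $\tau_{m+2}=T_m$. For odd $m$ we then have
$$I_m\subset I_{m+1},\qquad I_{m+1}\setminus I_m\subset I_{m+2},$$
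and the only earlier commodity alive during $I_m$ is $m-1$. The window price of arc $a$ for commodity $m$ consists of the *constant part* $K^{(m-a)d}$ and a *variable part* that depends on the load.

We choose the demands so that the minimum window price after routing $m$ is
$$\Pi_m=M_i^d\ \text{ for }m=2i,\qquad\Pi_m=M_i^d/2\ \text{ for }m=2i+1.$$
Precisely, let $x_a^m$ be the amount of commodity $m$ that raises the window price of arc $a$ to $\Pi_m$. Put $x_a^m=0$ if that price is already at least $\Pi_m$. Set $b_m=\sum_a x_a^m$, and omit the commodity if $b_m=0$. By Lemma 3.1, Seq chooses exactly this routing.

Define $y_{a,m}\ge0$ by
$$y_{a,m}^d=K^{(m-a)d}\,(x_a^m/u_a)^{d_a}.$$
This is the variable part that commodity $m$ would cause on its own. Hence $y_{a,m}^d\le\Pi_m\le K^d$.

*Claim 1. If $a$ is even and $m=2i\le a$, then $y_{a,m-1}^d\ge M_{i-1}^d/4$ and $y_{a,m}\le2$.*

We use induction on $i$, with $y_{a,0}=0$. Consider the window price of $a$ after commodity $m-1$ has been routed. Its constant part is at most $1$. Commodities $m-2$ and $m-1$ overlap for time at most $\ell_{m-2}$, and this period contributes at most
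$$(y_{a,m-2}+y_{a,m-1}/K)^d\le3^d$$
to the variable part. The rest of $I_{m-1}$ contributes at most $y_{a,m-1}^d$. Therefore
$$M_{i-1}^d/2\le1+3^d+y_{a,m-1}^d.$$
Since $1+3^d\le5^d/4$, the first assertion follows.

If $x_a^m>0$, the window price of $a$ for commodity $m$ equals $M_i^d$. The subinterval $I_{m-1}$ alone contributes at least $(y_{a,m-1}+y_{a,m}/K)^d$ to it. Hence
$$y_{a,m}\le K\big(M_i-4^{-1/d}M_{i-1}\big)\le1+\frac{K^2\ln4}{d}\le2.$$

*Claim 2. If $a=2i+1\ge3$, then $x_a^a=0$.*

For a load function $F$ on arc $a$, consider the norm
$$\|F\|=\Big(K^{-ad}\int_{I_{a-2}}(F(t)/u_a)^{d/2}\,dt\Big)^{2/d}.$$
Let $F$ be the load after commodity $a-2$. If $x_a^{a-2}>0$, then $\|F\|^{d/2}\le\Pi_{a-2}$. Otherwise only commodity $a-3$, if it exists, contributes during $I_{a-2}$, and $\|F\|^{d/2}\le y_{a,a-3}^d\le\Pi_{a-3}$. In both cases $\|F\|\le M_{i-1}^2$.

The constant function $x_a^{a-1}$ has norm $(y_{a,a-1}/K)^2\le M_i^2/K^2$. Also $M_{i-1}/M_i\le1-K^{-2}$. So after commodity $a-1$ has been routed, the interval $I_{a-2}$ contributes at most
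$$\|F+x_a^{a-1}\|^{d/2}\le M_i^d\big((1-K^{-2})^2+K^{-2}\big)^{d/2}\le M_i^d\,e^{-d/(4K^2)}\le M_i^d\,d^{-1/4}\le M_i^d/4$$
to the variable part of its window price.

That window price is at least $M_i^d$, and its constant part is $K^{-d}\le M_i^d/4$. Hence the interval $I_{a-1}\setminus I_{a-2}$ contributes at least $M_i^d/2=\Pi_a$. This interval lies in $I_a$, so commodity $a$ does not use arc $a$.

*The two costs.* We bound the demand $b_m$ arc by arc.

- For $a<m$, the constant part is at least $K^d\ge\Pi_m$, so $x_a^m=0$.
- For $a>m$, we have $x_a^m\le u_aK^{2(a-m+1)}=u_mK^{2-3(a-m)}$. These amounts sum to at most $u_m$.
- For $a=m$, the two claims give $x_m^m\le2u_m$ if $m\ge2$. Moreover, $x_1^1=u_1y_{1,1}^2\le25u_1$.

Thus $b_m\le26u_m$. Routing commodity $m$ on arc $m$ gives
$$\mathrm{Opt}\le\sum_m\ell_m\,b_m\,p_m(b_m)\le26(1+26^d)\sum_m u_m\le27^{d+1}.$$

On the other hand, Claim 1 gives $y_{n,n-1}^d\ge(K-1)^d/4$, and so $x_n^{n-1}=u_nKy_{n,n-1}\ge u_n$. Counting only this flow,
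$$\mathrm{Seq}\ge\frac{x_n^{n-1}\,y_{n,n-1}^d}{d+1}\ge\frac{u_n\,(K-1)^d}{4(d+1)}.$$
Finally, $u_n\ge K^{-10K^2}\ge e^{-5d}$. The ratio is therefore at least
$$\frac{(K-1)^d\,e^{-5d}}{4(d+1)\,27^{d+1}},$$
which has the claimed form. □

## 5. The Optimal Competitive Ratio

### 5.1. An Upper Bound for General Networks

**Theorem 5.1.** *In every network with one pair of terminals and price functions in $\mathcal C_d$, Probe pays at most $18(d+1)\,16^{d+1}\,\mathrm{Stat}$.*

We use the notation of Section 3 and ignore the trivial case of a free path. Call $k_j$ the *level* of $j$. Let $\Omega_k$ be the union of the windows at level $k$, and let $m_k(t)S_k$ be the demand at level $k$ that is alive at time $t$. The flow of Probe is then $f(t)=\sum_k m_k(t)\,g^k$.

We first show that no level is in use for too long, and that $m_k$ is rarely large. Below, $|\cdot|$ denotes Lebesgue measure.

**Lemma 5.2.** *We have $\sum_k2^{\alpha k}|\Omega_k|\le\frac83\,4^\alpha\,\mathrm{Stat}$. For every level $k$ and every integer $\nu\ge1$,*
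$$\big|\{t:m_k(t)>\nu+1/\alpha\}\big|\le2\alpha\,\varepsilon^\nu\,|\Omega_k|.$$

*Proof.* If $k_j=k$, then $D(t)\ge D_j(\varepsilon)>S_{k-1}$ on the initial part $[\tau_j,\tau_j+\varepsilon\ell_j)$ of $I_j$. Let $[u,v)$ be a component of the union of these initial parts. The windows that belong to it lie in $[u,u+(v-u)/\varepsilon)$. Hence
$$|\Omega_k|\le2^{\alpha+1}\,\big|\{t:\Phi(D(t))>2^{\alpha(k-1)}\}\big|.$$
For $z\ge0$, the sum of $2^{\alpha k}$ over all $k$ with $2^{\alpha(k-1)}<z$ is at most $\frac43\,2^\alpha z$. This gives the first assertion.

For almost all $t$ we can write $m_k(t)=\sum_{i\ge0}\mu_i(t)$, where $\mu_i(t)$ counts the commodities with $\varepsilon^{i+1}<\theta_j(t)\le\varepsilon^i$. Lemma 2.1 and the rule of Probe give $\mu_i(t)\le1$. Each commodity spends an $\varepsilon^\nu$ fraction of its window in the classes $i\ge\nu$. Therefore
$$\int(m_k-\nu)_+\,dt\le\sum_{i\ge\nu}\int\mu_i\,dt=\varepsilon^\nu\int m_k\,dt.$$
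The case $\nu=1$ yields $\int m_k\le|\Omega_k|+\varepsilon\int m_k$, so $\int m_k\le2|\Omega_k|$. Markov's inequality gives the second assertion. □

*Proof of Theorem 5.1.* Put $\|g\|=c(g)^{1/\alpha}$. The cost $c(g)$ is a nonnegative combination of terms $(g_a^{r/\alpha})^\alpha$ with $1\le r\le\alpha$, and $x\mapsto x^{r/\alpha}$ is subadditive. By Minkowski's inequality, $\|\cdot\|$ is subadditive. Also $\|\mu g\|\le\max(1,\mu)\|g\|$ for $\mu\ge0$, and $\|g^k\|=2^k$.

Define $E_{k,0}=\Omega_k$, and $E_{k,\nu}=\{t:m_k(t)>\nu+1/\alpha\}$ for $\nu\ge1$. For a time $t$ at which some commodity is alive, let
$$\kappa=\kappa(t)=\max\{k+\nu:t\in E_{k,\nu}\}.$$
Every level $k$ in use at time $t$ satisfies $k\le\kappa$ and $m_k(t)\le\kappa-k+1+1/\alpha$. Thus
$$\|f(t)\|\le\sum_{i\ge0}2^{\kappa-i}\,(i+1+1/\alpha)=2^\kappa\,(4+2/\alpha).$$
It follows that $c(f(t))\le\sqrt e\,4^\alpha\,2^{\alpha\kappa(t)}$. Using Lemma 5.2 and $2^\alpha\varepsilon=\frac12$, we obtain
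$$\mathrm{Probe}\le\sqrt e\,4^\alpha\sum_{k,\nu}2^{\alpha(k+\nu)}|E_{k,\nu}|\le4\sqrt e\,\alpha\,4^\alpha\sum_k2^{\alpha k}|\Omega_k|\le\frac{32\sqrt e}{3}\,\alpha\,16^\alpha\,\mathrm{Stat}.$$
Since $32\sqrt e/3<18$, the theorem follows. □

**Corollary 5.3.** *If the commodities use at most $r$ different pairs of terminals and the price functions are in $\mathcal C_d$, then running Probe separately for each pair is $18(d+1)16^{d+1}r^d$-competitive.*

*Proof.* For nonnegative vectors $h^1,\dots,h^r$, convexity and $c(rh)\le r^{d+1}c(h)$ give
$$\sum_i c(h^i)\le c\Big(\sum_i h^i\Big)\le r^d\sum_i c(h^i).$$
Apply the left inequality to the offline optimum and the right one to the online flows. □

For large $d$, the ratio $(d+1)^{d+1}$ can thus be beaten whenever there are $o(d)$ pairs of terminals.

### 5.2. A Lower Bound for All Online Algorithms

**Theorem 5.4.** *Every online algorithm for two parallel arcs with price functions in $\mathcal C_d$ has competitive ratio at least $3^{(d+1)/3}\big/\big(5(d+1)^{2/3}\big)$. This also holds for randomized algorithms against an oblivious adversary.*

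*Proof.* Replacing each random flow by its expectation does not increase the cost. So consider a deterministic $R$-competitive algorithm. Put $\alpha=d+1$ and $T=3\alpha R$, and let
$$p_1(x)=\alpha x^d,\qquad p_2(x)=T.$$
Release commodities $i=0,1,2$ in this order, each with demand $1$ and window $[0,T^i)$.

If the input ends after commodity $i$, then $\mathrm{Opt}\le3T^i$: route $i$ on arc 1 and the earlier commodities on arc 2. If the algorithm sends $z_i$ units of commodity $i$ over arc 2, it follows that $z_iT^{i+1}\le3RT^i$. Thus $z_i\le1/\alpha$.

During $[0,1)$, arc 1 therefore carries at least $3(1-1/\alpha)$ units, at a cost of at least $3^\alpha/4$. Hence
$$3^\alpha/4\le3RT^2=27\alpha^2R^3,$$
and the claim follows from $108^{1/3}<5$. □

The slack in the last estimate allows the three release times to be made distinct. Letting $d\to\infty$ shows that, for unrestricted price functions, no online algorithm is competitive on two parallel arcs with time windows.

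## 6. Conclusions and Open Questions

With one pair of terminals, the cost of time windows for greedy routing is exactly $e/(e-1)$ for concave prices on series-parallel networks. For polynomial prices on parallel arcs, it is $d^{d/2+o(d)}$. The best online algorithm loses only $2^{\Theta(d)}$, and this remains true in arbitrary networks.

The bounds for polynomials are not exact. Theorems 4.5 and 4.7 differ by a factor of $O(\ln d)^{d/2}$. For the best online algorithm, we only know that the base of the exponential lies between $3^{1/3}$ and $16$. We have not optimized constants: Theorem 5.1 improves on $(d+1)^{d+1}$ for $d\ge21$, and Theorem 4.5 does so only for much larger $d$.

It is also open whether some online algorithm beats $e/(e-1)$ for affine prices on parallel arcs. Finally, our proofs use that demands can be split. We do not know whether a ratio of $2^{O(d)}$ is possible for unsplittable demands between two terminals.
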